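# The Limits of Correlation Clustering by Agreement

Claude

*Autonomous unpublished manuscript*

**Abstract.** The agreement algorithm of Cohen-Addad et al. (2021) approximates correlation clustering in a constant number of parallel rounds. It has two parameters $\beta,\lambda$. Its analysis requires $8\beta+\lambda\le 1/4$ and gives a ratio of about $701$ at best. We show how far these results can be improved. The ratio and the cluster diameter are both constant when $(1-\beta)(1-\lambda)>2\beta$, and both can be $\Omega(n)$ when the inequality is reversed. On an explicit range of parameters, which contains all those used in the original experiments, the ratio is exactly $1/(\beta\lambda)$. The best ratio over all parameters is at least $10$ and at most $150/7<21.5$, and dissolving sparse clusters reduces the upper bound to $12$. Finally, we show that the related heuristic SCAN has ratio $\Theta(n^{1/4})$ when its parameters are tuned optimally for each input.

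## 1 Introduction

In correlation clustering, introduced by Bansal, Blum and Chawla [BBC04], we partition the vertices of a graph so as to minimize the number of edges between clusters plus the number of non-edges inside clusters. Early parallel algorithms for the problem adapted the Pivot algorithm [ACN08]. Cohen-Addad, Lattanzi, Mitrović, Norouzi-Fard, Parotsidis and Tarnawski [CLM+21] took a different route, based on comparing neighborhoods. Their *agreement algorithm* was the first to give a constant approximation in $O(1)$ rounds of massively parallel computation (MPC) with sublinear memory per machine.

Other constant-round algorithms have since reached much better ratios, such as $3+\varepsilon$ [BCMT22] and $1.876$ [CLP+24]. Agreement has nevertheless remained a basic tool. It is the first step of the preclustering used in [CLLN23, CLP+24], and versions of it underlie sublinear-time [AW22], private [CFL+22] and dynamic [CLMP24] algorithms, as well as ultrametric fitting [CFLM22].

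The algorithm itself is less well understood. To our knowledge, its best published guarantee is still the original one, about $701$. That proof needs $8\beta+\lambda\le1/4$, whereas the experiments in [CLM+21] use $\beta=\lambda\in\{0.05,0.1,0.2\}$, and those in [CLMP24] use $0.2$. The authors of [CLM+21] ask for better guarantees for their algorithm, and for a formal comparison with the heuristic SCAN [XYFS07]. We therefore study the following question: *For which parameters does clustering by agreement work, how good can it be, and does SCAN share its guarantees?*

**The two algorithms.** The agreement algorithm keeps an edge if two conditions hold. The neighborhoods of its endpoints must differ in less than a $\beta$-fraction, and one endpoint must pass this test with at least a $(1-\lambda)$-fraction of its neighbors. The output is the set of components of the resulting graph $\tilde G$. The *checked* algorithm additionally dissolves every component that contains more non-edges than edges. We write $\alpha(\beta,\lambda)$ and $\alpha^+(\beta,\lambda)$ for the worst-case ratios of these two versions.

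SCAN has the same outline. It uses a threshold $\varepsilon$ on cosine similarity, and it requires an absolute number $\mu$ of similar neighbors in place of a fraction.

**Our contribution.** Our first result is a sharp threshold. The two properties needed in [CLM+21], constant ratio and constant diameter, fail at the same curve.

**Theorem 1.** *Fix $\beta,\lambda\in(0,1)$.*

*(a) If $(1-\beta)(1-\lambda)>2\beta$, then $\alpha(\beta,\lambda)$ is finite and every component of $\tilde G$ has diameter $O(1)$.*

*(b) If $(1-\beta)(1-\lambda)<2\beta$, then there are arbitrarily large $n$-vertex graphs on which the output costs $\Omega(n)\cdot\mathrm{OPT}$ and a component of $\tilde G$ has diameter $\Omega(n)$.*

For $\beta=\lambda$ the threshold is $2-\sqrt3\approx0.268$, while the earlier analysis stopped at $1/36$. Our second result computes the ratio.

**Theorem 2.** *Let $\beta,\lambda\in(0,1)$.*

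*(a) If $\beta\le1/5$ and $\lambda\le5/12$, then $\alpha^+(\beta,\lambda)\le 1/(\beta\lambda)$. If also $2(1-\beta)^2(1-\lambda)\ge1$, then $\alpha(\beta,\lambda)\le1/(\beta\lambda)$. Each bound is an equality when, in addition, $\lambda\ge\beta/2$.*

*(b) We always have $\alpha(\beta,\lambda)\ge10$. If $(1-\beta)(1-\lambda)\ge2\beta$, then also $\alpha^+(\beta,\lambda)\ge10$.*

| $(\beta,\lambda)$ | Guarantee in [CLM+21] | Exact ratio |
|---|---|---|
| $(0.0176,\ 0.1085)$ | $\approx701$ | $\approx524$ |
| $(0.05,\ 0.05)$ | none | $400$ |
| $(0.1,\ 0.1)$ | none | $100$ |
| $(0.2,\ 0.2)$ | none | $25$ |
| $(1/6,\ 7/25)$ | none | $150/7$ |
| $(1/5,\ 5/12)$, checked | none | $12$ |

Our third result determines the cost of using an absolute threshold. Vertices that SCAN leaves unclustered count as singletons.

**Theorem 3.** *(a) SCAN with $\varepsilon=1-n^{-1/2}$ and $\mu=2$ is an $O(\sqrt n)$-approximation. Every choice of parameters that depends only on $n$ has ratio $\Omega(\sqrt n)$.*

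*(b) On every graph, SCAN with $\varepsilon=1-n^{-1/4}$ and the best $\mu$ costs $O(n^{1/4})\cdot\mathrm{OPT}$. There are graphs on which every choice of $(\varepsilon,\mu)$ has ratio $\Omega(n^{1/4})$.*

We know of no earlier approximation guarantee for SCAN under this objective.

**Techniques and Roadmap.** The analysis in [CLM+21] shows that the neighborhoods in a component are all close to each other. Near the threshold this argument breaks down, because neighborhoods can drift along a path. We order the vertices along the path and count, for each vertex, its earlier neighbors minus its later neighbors. These counts sum to zero, yet they must tend to increase along the path. This limits the length of the path (Section 3.1).

For the exact ratio, we compare each optimal cluster with its partition into singletons. If singletons are too expensive, we show that a component of $\tilde G$ is confined near the cluster and saves the difference (Section 3.2). Section 3.3 gives the lower bounds, and Section 3.4 discusses the MPC implementation. Section 4 treats SCAN.

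## 2 Preliminaries

The input is a graph $G=(V,E)$ on $n$ vertices. We fix an optimal clustering $\mathcal O$, of cost $\mathrm{OPT}$. A pair of vertices is *separated* if they lie in different clusters of $\mathcal O$.

**Notation.** As in [CLM+21], every vertex counts as its own neighbor. Thus $v\in N(v)$, and $d(v)=|N(v)|$. For $v\in C\in\mathcal O$, let
$$a(v)=|C\setminus N(v)|,\qquad b(v)=|N(v)\setminus C|,\qquad e(v)=a(v)+b(v).$$
Then $\sum_v e(v)=2\,\mathrm{OPT}$. We put $q=1-\beta$ and $s=\beta/q$. For nonempty sets $S,T$, let
$$\Psi(S,T)=\frac{|S\cup T|^2}{|S|\,|T|}.$$

**Fact 2.1.** *We have $\Psi(S,T)\le\Psi(S,R)\Psi(R,T)$ and $1/\Psi(S,T)\ge1-|S\triangle T|/|S\cup T|$. If $S,T$ are disjoint, then $\Psi(S,T)\ge4$.*

*Proof.* The first claim follows from $(|R|+|S\setminus R|)(|R|+|T\setminus R|)\ge|R|\,|S\cup T|$. The second is $(1-x)(1-y)\ge1-x-y$, where $x,y$ are the fractions of $S\cup T$ outside $S$ and outside $T$. The third is the AM–GM inequality. ∎

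## 3 Algorithm

**Definition 3.1** ([CLM+21]). Vertices $u,v$ *agree* if $|N(u)\triangle N(v)|<\beta\max\{d(u),d(v)\}$. Let $A(v)$ be the set of neighbors of $v$ that agree with $v$, including $v$ itself. The vertex $v$ is *heavy* if $|A(v)|\ge(1-\lambda)d(v)$, and *light* otherwise.

> **Algorithm 1**
> 1. Let $\tilde G$ consist of the edges whose endpoints agree and are not both light.
> 2. Take the components of $\tilde G$ as clusters.
> 3. *(Checked version only.)* Split into singletons every cluster that contains more non-edges than edges.

### 3.1 Properties of $\tilde G$

We begin with two simple estimates. The second is a version of a charging lemma of [CLM+21].

**Fact 3.2.** *(1) If $u,v$ agree, then*
$$|N(u)\setminus N(v)|+q\,|N(v)\setminus N(u)|<\beta d(u).$$
*Moreover, $|N(u)\triangle N(v)|<s\,d(u)$, $\ d(v)<d(u)/q$, and $\Psi(N(u),N(v))<1/q$.*

*(2) At most $5\,\mathrm{OPT}/\beta$ edges join vertices that do not agree.*

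*Proof.* For (1), agreement gives $|N(u)\triangle N(v)|<\beta|N(u)\cup N(v)|$, which rearranges to the displayed inequality. The remaining claims follow from this and Fact 2.1.

For (2), at most $\mathrm{OPT}$ edges are separated. If $u,v$ are not separated and do not agree, then $e(u)+e(v)\ge\beta\max\{d(u),d(v)\}$. So one of them satisfies $d\le2e/\beta$. The degrees of all such vertices sum to at most $4\,\mathrm{OPT}/\beta$. ∎

A *chain* is a sequence of heavy vertices $x_1,\dots,x_k$ in which consecutive sets $A(x_i)$ intersect. It *joins* $u$ to $v$ if $u\in A(x_1)$ and $v\in A(x_k)$. The heavy vertices on a path of $\tilde G$ form a chain. Hence any two vertices of a non-singleton component are joined by a chain, and all its sets $A(x_i)$ lie in that component.

The hypothesis of Theorem 1(a) says that
$$g:=1-\lambda-2s>0.$$
We assume this in the next two lemmas.

**Lemma 3.3.** *Let $u,v$ lie in a non-singleton component, and let $x_1,\dots,x_k$ be a shortest chain joining them. Then $\sum_i d(x_i)\le4d(u)/g$.*

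*Proof.* Write $A_i=A(x_i)$ and $U=\bigcup_iA_i$. By minimality, $A_i\cap A_j=\emptyset$ when $|i-j|\ge2$, and $u\notin A_i$ for $i\ge2$. Define
$$B_0=\{u\},\qquad B_i=A_i\cap A_{i+1}\ \ (0<i<k),\qquad B_k=\emptyset,\qquad M_i=A_i\setminus(B_{i-1}\cup B_i).$$
The blocks $B_0,M_1,B_1,\dots,B_{k-1},M_k$, taken in this order, partition $U$. The blocks $B_0,\dots,B_{k-1}$ are nonempty.

For $y\in U$, let $\chi_y(z)$ be $+1$ if $z$ lies in an earlier block than $y$, $-1$ if it lies in a later block, and $0$ otherwise. Put $\phi(y)=\sum_{z\in N(y)}\chi_y(z)$. Since adjacency is symmetric,
$$\sum_{y\in U}\phi(y)=0.\tag{1}$$

For $y\in A_i$, replacing $N(y)$ by $N(x_i)$ in the definition of $\phi(y)$ changes its value by at most $s\,d(x_i)$. Now let $y\in B_{i-1}$ and $y'\in M_i\cup B_i$. The function $\chi_{y'}-\chi_y$ is supported on $A_i\subseteq N(x_i)$. Its sum is $|A_i|+|M_i|$ if $y'\in B_i$, and $|A_i|-|B_i|$ if $y'\in M_i$. With $\gamma=g/(1-\lambda)$, heaviness gives $|A_i|-2s\,d(x_i)\ge\gamma|A_i|$.

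Let $T_i=|A_1|+\dots+|A_i|$. Starting from $\phi(u)\ge-d(u)$, induction on $i$ gives
$$\phi\ge-d(u)+\gamma T_i+|M_i|\ \text{ on }B_i,\qquad \phi\ge-d(u)+\gamma T_i-|B_i|\ \text{ on }M_i.$$
When we substitute these bounds into (1), the terms $\pm|M_i||B_i|$ cancel. If the $j$-th vertex of $U$ lies in $M_i\cup B_i$, then $T_i\ge j$. Since $|U|\ge2$, we obtain
$$|U|\,d(u)\ge\gamma\,(2+3+\dots+|U|)\ge\gamma|U|^2/2.$$
Therefore $(1-\lambda)\sum_id(x_i)\le\sum_i|A_i|\le2|U|\le4d(u)/\gamma$. ∎

Small diameter alone does not bound the cost of a component. We also need an expansion property, which we prove by counting paths in the manner of [JS89].

**Lemma 3.4.** *Every component $K$ of $\tilde G$ has diameter at most $16/g$. The number of separated pairs in $K$ is at most a constant, depending only on $\beta$ and $\lambda$, times the number of separated edges of $G[K]$.*

*Proof.* Assume $|K|\ge2$. Let $d$ and $D$ be the least and greatest values of $d(v)$ on $K$. Apply Lemma 3.3 with $d(u)=d$. Every vertex of $K$ is joined to $u$ by a chain with at most $4/g$ vertices, and so is within distance $8/g$ of $u$. We also get $D\le4d/(gq)$. By Lemma 3.3 again, every shortest chain in $K$ has at most $16/(g^2q)$ vertices.

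Let $x\in K$ be heavy. By Fact 3.2, any two vertices of $A(x)$ have at least $(1-\lambda-2\beta)d(x)\ge gd$ common neighbors in $A(x)$.

Next, let $x,x'\in K$ be heavy, and suppose that $A=A(x)$ and $A'=A(x')$ intersect. Let $m$ be the number of adjacent pairs in $A\times A'$. Each vertex of $A$ has at least $|A'|-|N(x')\setminus N(x)|-\beta d(x)$ neighbors in $A'$, and symmetrically. Also, $|N(x)\triangle N(x')|\le s(d(x)+d(x'))$. Hence
$$\frac m{|A|}+\frac m{|A'|}\ge(1-\lambda-s-\beta)\,(d(x)+d(x'))\ge2gd.$$
As $|A|,|A'|\ge gd$, it follows that $m\ge(gd)^2$.

Given $u,v\in K$, take a shortest chain $x_1,\dots,x_k$ joining them. Choose an adjacent pair in each $A(x_i)\times A(x_{i+1})$. Complete these pairs to a $u$–$v$ walk by choosing one common neighbor inside each $A(x_i)$. This gives at least $(gd)^{\ell-1}$ walks of length $\ell=3k-1$ in $G[K]$, with loops allowed.

Give every walk of length $\ell\le48/(g^2q)$ in $G[K]$ the weight $(gd)^{1-\ell}$. Each separated pair is joined by walks of total weight at least $1$, and each of these walks uses a separated edge. An edge lies on at most $2\ell D^{\ell-1}$ walks of length $\ell$, so it carries total weight $O(1)$. ∎

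*Proof of Theorem 1.* (a) Lemma 3.4 bounds the diameter. At a light vertex $v$, more than $\lambda d(v)$ edges lead to vertices that do not agree with $v$. So Fact 3.2(2) shows that $O(\mathrm{OPT})$ edges are missing from $\tilde G$. Among the non-edges inside components, at most $\mathrm{OPT}$ are not separated. By Lemma 3.4, $O(\mathrm{OPT})$ are separated.

(b) We start from a cycle of cliques, a familiar extremal example for the growth of graph powers [DMS10], and add two kinds of vertices. By hypothesis, there is a rational $f\ge0$ with
$$1/s<2+f<2/(1-\lambda).$$
Fix a large integer $t$ such that $ft$ is an integer. Take cliques $B_i$ of size $t$ for $i\in\mathbb Z_k$, and join consecutive cliques completely. Add a vertex $x_i$ adjacent to $B_{i-1}\cup B_i$ for each $i$. Finally, add a set $H$ of $ft$ vertices adjacent to all vertices.

For $y\in B_{i-1}\cup B_i$, the set $N(y)$ consists of $N(x_i)$ and $t+1$ more vertices, and $d(y)=(3+f)t+2$. Since $\beta(3+f)>1$, the vertices $y$ and $x_i$ agree when $t$ is large. Thus
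$$\frac{|A(x_i)|}{d(x_i)}\ge\frac{2t+1}{(2+f)t+1}\ge\frac2{2+f}>1-\lambda,$$
and every $x_i$ is heavy.

Now let $k$ grow. The vertices of $H$ have too large a degree to agree with any vertex outside $H$. So $V\setminus H$ is a component of $\tilde G$, of diameter $\Omega(n)$. It contains $\Omega(n^2)$ non-edges, while $\mathrm{OPT}\le|E|=O(n)$. ∎

### 3.2 Approximation Guarantee

Throughout this subsection, $\beta\le1/5$, $\lambda\le5/12$ and $\rho=1/(\beta\lambda)\ge12$.

For a set $K$, let $h(K)$ be the number of adjacent pairs in $K\times K$, including the diagonal, minus the number of non-adjacent pairs. Every clustering $\mathcal Q$ satisfies
$$2\operatorname{cost}(\mathcal Q)=\sum_vd(v)-\sum_{K\in\mathcal Q}h(K).\tag{2}$$
For $v\in C\in\mathcal O$, define
$$w(v)=\rho\,e(v)+|C|-d(v)=(\rho+1)a(v)+(\rho-1)b(v)\ \ge\ 13a(v)+11b(v),$$
and let $W=W(C)=\sum_{v\in C}w(v)$. Then
$$\sum_{v\in C}d(v)=\rho\sum_{v\in C}e(v)+\bigl(|C|^2-W\bigr).\tag{3}$$

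Call $C$ *clean* if $W<|C|^2$. We will find a separate component $K$ with $h(K)\ge|C|^2-W$ for each clean cluster. Singling out the nearly perfect clusters is an idea from [BBC04], also used in [CFLM22]. The weights $w$ let us do so without any loss.

In Lemmas 3.5–3.7 we fix a clean cluster $C$ and give every vertex mass $1/|C|$. All sizes, degrees and sums over vertices refer to this mass. Thus $|C|=1$, and $W<1$ is the average of $w$ on $C$. Let $v\in C$ minimize $w$, and put
$$\omega=w(v)<1,\qquad F=(C\cap N(v))\setminus A(v).$$

**Lemma 3.5.** *Every $u\in F$ has $w(u)\ge2-\omega+(1/\lambda-2)d(v)$. Moreover, $|F|<\lambda$ and $v$ is heavy.*

*Proof.* Write $a,b,e,d$ for the values at $v$. For $u\in F$ and $D=\max\{d(u),d\}$, we have $e(u)+e\ge\beta D$. Hence
$$w(u)+\omega\ge D/\lambda+2-2D\ge2+(1/\lambda-2)d.$$

Let $t=1-\omega=d-\rho e$, so that $0<t\le d$. Let $\Gamma=2t+(1/\lambda-2)d=d/\lambda-2\rho e$. Then $1>W\ge\omega+|F|\Gamma$, which gives $|F|<t/\Gamma\le\lambda$. Using $d=1-a+b$, we compute
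$$\begin{aligned}(\lambda d-b)\Gamma-t&=\rho e\,(1-2\lambda d+2b)-d\bigl(a+(1/\lambda-1)b\bigr)\\&\ge\rho e\,\bigl(1+2b-(2\lambda+\beta(1-\lambda))d\bigr).\end{aligned}$$
This is nonnegative, because $2\lambda+\beta(1-\lambda)\le57/60$ and $d\le1+b$. Therefore $|N(v)\setminus A(v)|\le|F|+b<\lambda d$. ∎

The next lemma gives a gap around $C$ that no chain can cross.

**Lemma 3.6.** *No heavy vertex $x$ satisfies $8/5<\Psi(N(x),C)\le5/2$.*

*Proof.* Suppose that $x$ does. Let
$$\sigma=d(x),\qquad\tau=|N(x)\cup C|,\qquad c=|N(x)\cap C|=\sigma+1-\tau.$$
Put $p=c-\sigma/5$ and $r=\max\{0,\,1-c-\sigma/4\}$. From $\sigma\ge2\tau^2/5$ and $\tau\ge1$, minimizing over $\tau$ gives
$$\sigma\ge2/5,\qquad c\ge3/8,\qquad p\ge7/32.$$
From $\tau^2>8\sigma/5$ we get $r\ge\psi(\sigma)$, where $\psi(\sigma)=\sqrt{8\sigma/5}-5\sigma/4$. The function $\psi$ is concave. It exceeds $1/8$ at $2/5$ and at $3/4$, and it is positive at $1$.

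Let $i=|A(x)\cap C|$ and $j=|A(x)\setminus C|$, so that $i+j\ge7\sigma/12$. By Facts 2.1 and 3.2, each $z\in A(x)\cap C$ has $\Psi(N(z),C)>32/25$, and hence $e(z)>7/32$. Since $W<1$ and $w\ge11e$, we have $i<32/77<5/12$.

Each vertex of $A(x)\setminus C$ has at least $p$ neighbors in $C$. Each vertex of $A(x)\cap C$ has at least $r$ non-neighbors in $C\setminus N(x)$, and these non-edges are counted by $a(\cdot)$ at both ends. Thus
$$1>W\ge11pj+26ri.\tag{4}$$
We show that the right-hand side exceeds $1$.

**The case $\sigma\le3/4$.** Here $r>1/8$. Since $j\le\sigma-c$, we have
$$i\ge c-5\sigma/12\ge3/8-5\sigma/12\ge1/16,\qquad i+r\ge1-2\sigma/3\ge1/2.$$
If $i\ge1/8$, then $26ri\ge26\cdot3/64>1$. If $i<1/8$, then $\sigma>3/5$ and so $j>9/40$. In that case $11pj>0.54$, while $26ri\ge26\cdot7/256>0.71$.

**The case $\sigma\ge3/4$.** The right-hand side of (4) is at least $L(i)$, where $L(y)=11p(7\sigma/12-y)+26ry$. As $L$ is affine, it suffices to check $y=0$ and $y=5/12$. First, $L(0)\ge11\cdot\frac7{32}\cdot\frac7{16}>1$. Second,
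$$L(5/12)=\kappa p+\tfrac{65}6r,\qquad\text{where }\kappa=\tfrac{11}{12}(7\sigma-5)>0.$$
Using $p+r\ge1-9\sigma/20$, we bound this on three intervals.

- For $\sigma\ge3/2$, it is at least $\kappa p\ge\frac{121}{24}\cdot\frac7{32}>1$.
- For $1\le\sigma\le3/2$, it is at least $\kappa(1-9\sigma/20)$. This is concave in $\sigma$, equals $121/120$ at $\sigma=1$, and exceeds $1.6$ at $\sigma=3/2$.
- For $3/4\le\sigma\le1$, we have $\kappa\le11/6$, so it is at least $\kappa(1-9\sigma/20)+9\psi(\sigma)$. This is concave, exceeds $9/8$ at $\sigma=3/4$, and exceeds $121/120$ at $\sigma=1$. ∎

**Lemma 3.7.** *The component $K$ containing $v$ satisfies $h(K)\ge1-W$. Different clean clusters give different components.*

*Proof.* Since $e(v)<1/11$, we have $\Psi(N(v),C)<11/10$. Between consecutive vertices of a chain, $\Psi(N(\cdot),C)$ grows by a factor of at most $q^{-2}\le25/16$. Note that $\frac85\cdot\frac{25}{16}=\frac52$. By Lemmas 3.5 and 3.6, every heavy $x\in K$ therefore has $\Psi(N(x),C)\le8/5$.

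If another clean cluster $C'$ gave the same component, its minimizer would be such a heavy vertex. Then $\Psi(C,C')\le\frac85\cdot\frac{11}{10}<4$, contradicting Fact 2.1.

Every $u\in K$ has $\Psi(N(u),C)\le2$. With $\tau=|N(u)\cup C|$, this implies $|N(u)\cap C|\ge\tau^2/2+1-\tau\ge1/2$. Let $y=|C\setminus K|$, $z=|K\setminus C|$ and $\bar b=\sum_{u\in C}b(u)<1/11$. Then $z\le2\bar b$, and each vertex of $K\setminus C$ has at least $1/2-y$ neighbors in $C\cap K$. Hence
$$\begin{aligned}h(K)&\ge(1-y)^2-2\sum_{u\in C\cap K}a(u)-2yz-z^2\\&\ge1-2y-2\sum_{u\in C\cap K}a(u)-\tfrac8{11}\bar b,\end{aligned}$$
where we used $y^2-2yz-z^2\ge-2z^2\ge-8\bar b^2$.

Let $F'=F\setminus K$ and $f=|F'|<5/12$. In the last two terms above, a vertex $u\in F'$ accounts for $\frac8{11}b(u)\le\frac1{15}w(u)$. Any other $u\in C$ accounts for at most $2a(u)+b(u)\le\frac2{13}w(u)$. So
$$h(K)-(1-W)\ge\tfrac{14}{15}\sum_{u\in F'}w(u)+\tfrac{11}{13}(1-f)\omega-2y.$$

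Since $A(v)\subseteq K$, we have $y\le f+a(v)\le f+\omega/13$. Since $d(v)\ge1-\omega/13$, Lemma 3.5 gives, for $u\in F'$,
$$\tfrac{14}{15}w(u)\ge\tfrac{14}{15}\bigl(\tfrac{12}5-\tfrac{67}{65}\omega\bigr)\ge\tfrac{11}5-\omega\ge2-\tfrac45\omega.$$
Altogether, $h(K)-(1-W)\ge\omega(45-107f)/65\ge0$. ∎

For the unchecked algorithm, we must also show that the remaining components do no harm.

**Lemma 3.8.** *If $2q^2(1-\lambda)\ge1$, then every component $K$ has $h(K)\ge0$.*

*Proof.* Assume $|K|\ge2$. If $x,x',x''$ is a chain, then $\Psi(N(x),N(x''))<q^{-4}$, so
$$|A(x)\cup A(x'')|\le|N(x)\cup N(x'')|<\frac{d(x)+d(x'')}{2q^2}\le|A(x)|+|A(x'')|.$$
Thus $A(x)$ meets $A(x'')$. It follows that the sets $A(x)$ of the heavy vertices of $K$ intersect pairwise.

Let $x_0$ be a heavy vertex of $K$ of least degree, and rescale masses so that $d(x_0)=1$. Every $y\in K$ lies in $A(x)$ for some heavy $x\in K$, of degree $t\ge1$ say. As $\Psi(N(x_0),N(x))\le q^{-2}$,
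$$|N(x_0)\setminus N(y)|\le(\sqrt t/q-t)+\beta t\le1/q-q=:\delta.$$
The last step holds because $\sqrt t/q-qt$ decreases for $t\ge1$. Note that $\delta=s+\beta\le0.45$.

Let $m=|A(x_0)|$. Then $m\ge1/(2q^2)=(1+s)^2/2$. Since $s\le1/4$, we get $m-\delta\ge(s^2-1)/2+1/(1+s)\ge0.33$.

Let $k=|K\cap N(x_0)|\ge m$, and let $R=K\setminus N(x_0)$ and $r=|R|$. The edges between $A(x_0)$ and $R$ have mass at least $(m-\delta)r$ and at most $sm$. Hence $r\le\frac14(1+0.45/0.33)<0.6$.

By Fact 3.2(1), a vertex of $A(x_0)$ with $o$ neighbors in $R$ has at least $k-\beta+(1+q)o$ neighbors in $K$. Every other vertex of $K$ has at least $k-\delta$. Therefore
$$\begin{aligned}h(K)/2&\ge m(k-\beta)+(1+q)(m-\delta)r+(k-m+r)(k-\delta)-(k+r)^2/2\\&=\bigl(k^2/2-\delta k+sm\bigr)+\bigl((1+q)(m-\delta)-\delta\bigr)r-r^2/2.\end{aligned}$$
As $k\ge m>\delta$, the first bracket is at least
$$m^2/2-\beta m\ge(1+s)^4/8-s(1+s)/2\ge1/8.$$
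The second bracket exceeds $0.14$. Finally, $1/8+0.14r-r^2/2>0$ on $[0,0.6]$. ∎

*Proof of the upper bounds in Theorem 2(a).* We return to unscaled sizes. In the checked algorithm, a component $K$ contributes $\max\{h(K),|K|\}$ to the last sum in (2). In the unchecked algorithm it contributes $h(K)$, which is nonnegative by Lemma 3.8. In both cases, Lemma 3.7 shows that this sum is at least $\sum_{C\text{ clean}}(|C|^2-W(C))$. By (2) and (3), twice the cost is at most $\rho\sum_ve(v)=2\rho\,\mathrm{OPT}$. ∎

### 3.3 Tightness

An example with two cliques in [CLM+21] shows that a term of order $1/(\beta\lambda)$ is necessary. We obtain the exact constant by balancing added and removed edges so that no degree changes.

**Lemma 3.9.** *If $\beta\le1/3$ and $\lambda\le1/2$, then both $\alpha$ and $\alpha^+$ are at least $1/(\beta\max\{\lambda,\beta/2\})$.*

*Proof.* Take disjoint cliques $Q_1,Q_2$ of a large size $m$. Let $k$ be the least even integer with $k\ge\beta m/2$. Choose sets $X_i\subseteq Q_i$ of size $\max\{\lfloor\lambda m\rfloor,k\}+1\le m/2+1$. Remove a $k$-regular graph inside each $X_i$, and add a $k$-regular bipartite graph between $X_1$ and $X_2$. All degrees remain $m$.

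The neighborhoods of a vertex of $X_i$ and a vertex of $Q_i\setminus X_i$ differ in $2k\ge\beta m$ places. Those of a vertex of $X_1$ and a vertex of $X_2$ differ in at least $2m-4k\ge\beta m$ places. So a vertex of $Q_i\setminus X_i$ fails to agree with $|X_i|>\lambda m$ neighbors. A vertex of $X_i$ fails to agree with at least $m-|X_i|+k>\lambda m$ neighbors.

All vertices are therefore light, and the output consists of singletons. It costs $m(m-1)$, whereas $\{Q_1,Q_2\}$ costs $2k|X_1|$. Let $m\to\infty$. ∎

*Proof of the lower bounds in Theorem 2.* Lemma 3.9 gives the equalities in (a). For (b), Theorem 1(b) lets us assume $(1-\beta)(1-\lambda)\ge2\beta$, that is, $\beta\le(1-\lambda)/(3-\lambda)<1/3$.

If $\lambda\le1/2$, then $\beta\lambda\le\lambda(1-\lambda)/(3-\lambda)\le1/10$ and $\beta^2/2<1/18$. Lemma 3.9 gives the claim.

If $\lambda>1/2$, then $\beta<1/5$. Take the complete $11$-partite graph with parts of a large size $t$. The neighborhoods at the two ends of an edge differ in $2(t-1)\ge\beta(10t+1)$ places. So the output consists of singletons and costs $55t^2$. A single cluster costs less than $11t^2/2$. ∎

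### 3.4 MPC Implementation

The MPC algorithm of [CLM+21] tests agreement by sampling. For any fixed $\beta'<\beta$, a sample of logarithmic size suffices to do the following with high probability: accept every edge that agrees with parameter $\beta'$, and reject every edge that does not agree with parameter $\beta$.

Our upper bounds use rejection only in Fact 3.2(2) and Lemma 3.5, where we may replace $\beta$ by $\beta'$. So they hold for the sampled test, with $\rho=1/(\beta'\lambda)$. By Lemma 3.4, the components can be found in $O(1)$ rounds of label propagation. The check only requires counting the vertices and edges of each component. Thus the ratios of Theorem 2(a) are attained in $O(1)$ rounds, up to an arbitrarily small constant loss.

## 4 Comparison with SCAN

SCAN [XYFS07] calls adjacent vertices $u,v$ *similar* if $|N(u)\cap N(v)|\ge\varepsilon\sqrt{d(u)d(v)}$. In this section, $A(v)$ is the set of neighbors similar to $v$, including $v$. A vertex is a *core* if $|A(v)|\ge\mu$. The clusters are the components formed by similar edges between cores. A non-core that is similar to some core joins the cluster of an arbitrary such core, and all other vertices are singletons.

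We define $\tilde G$ and chains as before, with similarity in place of agreement and cores in place of heavy vertices. The output of SCAN refines the components of $\tilde G$.

### 4.1 Lower Bounds

Let $G_1$ be the complete $t$-partite graph with parts of size $t$. Let $G_2$ be the $t$-th power of a cycle on $t^2$ vertices. Their disjoint union has $0<\mathrm{OPT}=O(t^3)$, since we can keep $G_1$ whole and split $G_2$ into singletons.

Every edge of $G_1$ has similarity $1-\frac{t-1}{t^2-t+1}$. Consecutive vertices of $G_2$ have the larger similarity $1-\frac1{2t+1}$. If $\mu\le2$, both ends of every similar edge are cores. So for every $\varepsilon$, SCAN either splits $G_1$ into singletons or keeps $G_2$ whole. Either outcome costs $\Omega(t^4)$.

As $n=2t^2$, the ratio is $\Omega(\sqrt n)$ when $\mu\le2$. When $\mu\ge3$, SCAN cuts every edge of a matching, on which $\mathrm{OPT}=0$. This proves the lower bound in Theorem 3(a). Other values of $n$ are handled by adding isolated vertices.

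For (b), add a disjoint matching with $t^4$ edges to $G_1\cup G_2$. Now $n=\Theta(t^4)$ and $\mathrm{OPT}=O(t^3)$, while every choice of parameters costs $\Omega(t^4)$. ∎

### 4.2 Upper Bounds

Let $\mu\ge2$ and $\varepsilon=1-\eta$, where $\eta$ is at most a small absolute constant. Consider an edge $uv$ with $d(u)\le d(v)$. If its ends are similar, then $\sqrt{d(u)}\ge(1-\eta)\sqrt{d(v)}$, and
$$|N(u)\triangle N(v)|\le\bigl(\sqrt{d(v)}-\sqrt{d(u)}\bigr)^2+2\eta\sqrt{d(u)d(v)}\le3\eta\,d(u).\tag{5}$$
Otherwise $|N(u)\triangle N(v)|>\eta\,d(v)$, so Fact 3.2(2) applies with $\beta=\eta$. A similar edge is cut only if it has a non-core endpoint, and a non-core has at most $\mu-2$ similar edges. Hence the number of edges that SCAN cuts is at most
$$5\,\mathrm{OPT}/\eta+(\mu-2)n.\tag{6}$$

It remains to count the separated pairs inside components. Call a non-singleton component *low* if it has a core of degree at most $\mu/(300\eta)$, and *high* otherwise.

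**Lemma 4.1.** *Low components contain at most $4\,\mathrm{OPT}$ separated pairs in total.*

*Proof.* Let $K$ have a core $x_0$ of degree $d$, where $\mu\le d\le\mu/(300\eta)$. Start with $I=\{x_0\}$, and write $k=|I|$ and $U=\bigcup_{x\in I}A(x)$. While some core $x\in K$ has $A(x)\cap U=\emptyset$, follow a chain from $x_0$ to $x$ and add to $I$ the first core with this property. The new core is within distance $4$ in $\tilde G$ of an earlier member of $I$.

Suppose that $k\le3d/\mu\le1/(100\eta)$. By (5), vertices within distance $4k$ of $x_0$ have degree at most $(1+3\eta)^{4k}d\le2d$. A step between such vertices changes the neighborhood in at most $6\eta d\le\mu/50$ places. Each new member of $I$ thus adds at most $0.08\mu$ vertices to $\bigcup_{x\in I}N(x)$. So
$$|U\setminus N(x_0)|\le\Delta:=0.08k\mu.$$
Since $|U|\ge k\mu$, this gives $k<2d/\mu$, and hence $k+1\le3d/\mu$. By induction, these bounds hold until the process stops.

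At that point every vertex of $K$ is within distance $3$ of $I$, and so within distance $4k$ of $x_0$. Its neighborhood differs from $N(x_0)$ in at most $\Delta$ places. Let $P=K\cap N(x_0)$ and $R=K\setminus P$. Then $|P|\ge k\mu-\Delta=11.5\Delta$. Counting the edges between $P$ and $R$ gives $|R|(|P|-\Delta)\le|P|\Delta$, so $|R|\le1.1\Delta$.

Each vertex of $K$ therefore has at most $2.1\Delta<|K|/4$ non-neighbors in $K$. So a separated pair has at least $|K|/2$ common neighbors in $K$, and each of them yields a separated edge. An edge arises in this way at most $2|K|$ times. ∎

**Lemma 4.2.** *High components contain $O\bigl(\mathrm{OPT}+\min\{n,\eta\,\mathrm{OPT}/\mu\}^2\bigr)$ separated pairs in total.*

*Proof.* For $C\in\mathcal O$, put $f_C(y)=|N(y)\triangle C|/|C|$. Call $v\in C$ *bad* if $f_C(v)>1/4$, in which case $d(v)<5e(v)$. All degrees in high components are $\Omega(\mu/\eta)$. So these components contain $O(\eta\,\mathrm{OPT}/\mu)$ bad vertices.

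Call $C$ *leaky* if some path of $\tilde G$ leads from a vertex with $f_C\le1/4$ to a vertex with $f_C>1/2$. By (5), a step from a vertex with $f_C\le1$ changes $f_C$ by at most $6\eta$. One of any two consecutive vertices of the path is a core. Hence the path contains $\Omega(1/\eta)$ cores whose values lie in $[1/3,1/2]$ and differ pairwise by more than $12\eta$.

The sets $A(\cdot)$ of these cores are disjoint. Together they contain $\Omega(\mu/\eta)$ vertices $z$, all with $1/4\le f_C(z)\le3/4$. If such a vertex lies in $C$, then $e(z)\ge|C|/4$. If not, it sends at least $|C|/4$ edges into $C$. It follows that $\sum_{v\in C}e(v)=\Omega(|C|\mu/\eta)$. So the leaky clusters have total size $O(\eta\,\mathrm{OPT}/\mu)$.

Let $Z$ consist of the vertices of leaky clusters and the bad vertices of high components. At most $|Z|^2$ pairs lie inside $Z$. Any other separated pair in a high component has the form $\{y,z\}$, where $y\in C\setminus Z$ and $z\notin C$ for some $C\in\mathcal O$. Then $f_C(z)\le1/2$, so $z$ sends at least $|C|/2$ edges into $C$. For given $z$ and $C$ there are at most $|C|$ choices of $y$. These pairs therefore number at most $4\,\mathrm{OPT}$. ∎

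*Proof of the upper bounds in Theorem 3.* We may assume that $n$ is large. At most $\mathrm{OPT}$ non-edges are not separated. By (6) and Lemmas 4.1 and 4.2, SCAN costs
$$O\bigl(\mathrm{OPT}/\eta+(\mu-2)n+\min\{n,\eta\,\mathrm{OPT}/\mu\}^2\bigr).$$
For $\mu=2$ and $\eta=n^{-1/2}$, this is $O(\sqrt n\,\mathrm{OPT})$.

For (b), take $\eta=n^{-1/4}$ and $\mu=2+\lfloor\mathrm{OPT}/(\eta n)\rfloor$. The second term is at most $\mathrm{OPT}/\eta$. Since $\eta\,\mathrm{OPT}/\mu\le\eta^2n$, the third is at most $\eta^3n\,\mathrm{OPT}$. Each term is thus at most $n^{1/4}\mathrm{OPT}$. ∎

## 5 Conclusions and Future Work

We have located the curve at which clustering by agreement breaks down, computed its exact ratio on a range that includes the parameters of the original experiments, and shown that SCAN is polynomially worse in the worst case.

Two gaps remain. Theorem 1 does not cover the critical curve $(1-\beta)(1-\lambda)=2\beta$ itself. We also have not determined the best ratio exactly. It lies in $[10,150/7]$ for the original algorithm, and in $[10,12]$ for the checked algorithm over the parameters that guarantee bounded diameter.
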